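\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\bE}{\overline{\mathcal E}}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\xx}{\boldsymbol x}
\newcommand{\uu}{\boldsymbol u}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\wsto}{\rightharpoonup^*}
\newcommand{\law}{\operatorname{law}}

\title{Mean-field optimal control without superlinear costs:\\ singular fluxes and agents at infinity}
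\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fornasier, Lisini, Orrieri and Savar\'e derived deterministic mean-field optimal control as a $\Gamma$-limit of finite agent problems when the control cost is superlinear. We extend their theorem to convex coercive costs of linear growth, including the $\ell^1$ cost of sparse control, with no bound or regularity imposed on the controls. The drift has linear growth, is continuous in the controlled directions and Lipschitz in the others, and the running cost satisfies a polynomial domination condition. If the running cost confines the controlled variables, or if the data do not feel distant agents, the limit is a continuity equation with a possibly singular control flux. If instead the data have recession functions, a vanishing fraction of agents can steer the others from infinity, and the limit contains a second continuity equation for these agents. In each case the values converge for all initial data converging with suitable moments, and almost minimizers accumulate at minimizers of the limit problem. In an example with linear dynamics, the limit of almost optimal strategies does not solve the usual mean-field equation.
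\end{abstract}

\noindent{\bf Keywords}: finite agent optimal control, mean-field optimal control, $\Gamma$-convergence, sparse control, singular flux, concentration at infinity

\section{Introduction}

A group of interacting agents does not always reach a desired configuration on its own, and one may ask how an external planner can bring it there at least expense. A standard model is
\begin{equation}\label{eq:state}
\dot x_i(t)=F^N(x_i(t),\mu^N_t)+u_i(t),\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{x_j(t)},\qquad i=1,\dots,N,
\end{equation}
where the controls take values in a subspace $U$ of $\R^d$ and the planner minimizes
\begin{equation}\label{eq:costN}
\cE^N(\xx,\uu)=\frac1N\sum_{i=1}^N\int_0^T\Big(L^N(x_i(t),\mu^N_t)+\psi(u_i(t))\Big)\dd t .
\end{equation}
For large $N$ one would like to replace this by the control of the equation
\begin{equation}\label{eq:vlasov}
\partial_t\mu_t+\nabla\cdot\big(F(x,\mu_t)\mu_t+\nu\big)=0 ,
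\end{equation}
where $\nu$ is the limit of the control measures $\nu^N=\frac1N\sum_iu_i(t)\delta_{x_i(t)}\dd t$, with the cost
\begin{equation}\label{eq:cost}
\cE(\mu,\nu)=\int_0^T\!\!\int L(x,\mu_t)\dd\mu_t\dd t+\Psi(\nu|\mu).
\end{equation}
Here $\Psi(\nu|\mu)=\iint\psi(v)\dd\mu_t\dd t$ if $\nu=v\mu$. We write $E^N(\xx_0)$ for the infimum of \eqref{eq:costN} with initial datum $\xx_0$, and $E(\mu_0)$ for the infimum of \eqref{eq:cost} over solutions with $\nu\ll\mu$ and initial datum $\mu_0$.

Fornasier, Lisini, Orrieri and Savar\'e \cite{FLOS} justified this replacement by $\Gamma$-convergence when $\psi$ is superlinear. That hypothesis excludes $\psi(u)=|u|$, the basic cost of sparse control \cite{CFPT}. With this cost, mass can be moved instantaneously, and $\nu$ need not be absolutely continuous with respect to $\mu$. There is also a less visible effect. Sending one agent to a distance of order $N$ has a bounded cost. This agent disappears from $\mu$, but under an interaction of linear growth it keeps exerting a force of order one on all the others.

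Our main result accounts for both effects. The precise hypotheses are in Section \ref{sec:main}.

\begin{theorem}\label{thm:intro}
Let $\psi$ be convex, coercive and comparable to a radial doubling function. Let $F^N,L^N$ be continuous and converge to continuous maps $F,L$. Suppose that the drifts have linear growth, that the component of $F$ orthogonal to $U$ is Lipschitz, and that the running costs satisfy the domination condition {\rm(H3)}. If $\psi$ is not superlinear, suppose also one of the following:
\begin{itemize}
\item[\rm(C)] $L^N$ is superlinear in the controlled variables;
\item[\rm(N)] $F^N,L^N$ converge along narrowly convergent measures with bounded first moments;
\item[\rm(R)] the data have linear growth and continuous recession functions.
\end{itemize}
Then $\cE^N$ $\Gamma$-converges to an explicit functional $\bE$. If the initial empirical measures converge weakly to $\mu_0$ and are supported in a fixed compact set, then
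\[
\lim_{N\to\infty}E^N(\xx^N_0)=E(\mu_0)=\min\bE ,
\]
and almost minimizers of $\cE^N$ converge, up to subsequences, to minimizers of $\bE$.

If $\psi$ is superlinear, or under {\rm(C)} or {\rm(N)}, $\bE$ is the cost \eqref{eq:cost} on solutions of \eqref{eq:vlasov}, with the singular part of $\nu$ charged through the recession function of $\psi$. Under {\rm(R)}, $\bE$ is obtained by minimizing over a second controlled population, located at infinity and coupled with the first.
\end{theorem}

Compact supports can be replaced by convergence of suitable moments. Condition (C) covers the Cucker--Smale model with the $\ell^1$ cost and the variance of the velocities as running cost. In Example \ref{ex:escape}, which falls under (R), the limit of almost optimal strategies has $\nu=0$ and $F(\cdot,\mu_t)=0$, and yet $\mu_t$ moves. So the second population cannot be omitted. Example \ref{ex:infinity} shows that, with no condition at infinity, even the values can converge to the wrong limit.

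The theorem also adds to \cite{FLOS} when $\psi$ is superlinear. There, convergence of the values along a prescribed sequence of initial data is obtained for $U=\R^d$ and compact supports. We obtain it for every $U$, hence for second order models, and we allow interactions in the uncontrolled directions. We use two hypotheses not listed in \cite{FLOS}: the Lipschitz condition, which is void if $U=\R^d$, and (H3). Both hold in all the examples of that paper, and neither can simply be dropped (Examples \ref{ex:L} and \ref{ex:G}).

Earlier mean-field limits with an $\ell^1$ cost restrict the controls. Fornasier and Solombrino \cite{FS} take feedbacks with a prescribed Lipschitz bound. Fornasier, Piccoli and Rossi \cite{FPR} describe the singularity of $\nu$ as the obstacle to the unrestricted problem, and control instead a fixed set of leaders, each of macroscopic weight; see \cite{SDL} for recent work on that model. The leaders that appear under (R) are not built into the model, and they have vanishing total weight. The $\Gamma$-convergence results of Cavagnari, Lisini, Orrieri and Savar\'e \cite{CLOS} allow general dynamics, but assume a compact control set and a Lipschitz field. For stochastic systems we refer to the limit theory of Lacker \cite{Lacker}, which requires superlinear coercivity, and to \cite{CDJM,Munoz} for rates under Lipschitz assumptions. Denkert and Horst \cite{DH} approximate singular controls by continuous ones at the mean-field level. Curves of bounded variation in the $1$-Wasserstein space and continuity equations with singular flux are studied in \cite{ALS,ARS}. We know of no earlier identification of the limit of \eqref{eq:state}--\eqref{eq:costN} for unrestricted controls and a cost of linear growth.

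Several tools are borrowed. From \cite{FLOS} we take the idea of sampling trajectories given by the superposition principle and absorbing the error in the drift into the control. We work with random trajectories as in \cite{CLOS}. Describing concentration through recession functions goes back to DiPerna and Majda \cite{DM} and Alibert and Bouchitt\'e \cite{AB}, and the splitting of a bounded sequence in $L^1$ to Kadec and Pe\l czy\'nski \cite{KP}. The new steps are the derivation of the equation at infinity, the separation of its cost from that of the singular flux, and the approximation of both by admissible trajectories.

Section 2 collects preliminaries, and Section 3 contains the results and the examples. Section 4 deals with bounded sequences of finite agent strategies. Section 5 approximates random trajectories by finitely many agents. The main theorems are proved in Section 6.

\section{Notation and preliminary results}

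We fix $T>0$ and omit the factor $1/T$ used in \cite{FLOS}. The orthogonal projections onto $U$ and $U^\perp$ are $\sP$ and $\sQ$. The constant $C$ may change from line to line.

\subsection{Probability measures and concentration at infinity}

Let $\cP_1$ be the space of probability measures on $\R^d$ with $m_1(\mu):=\int|x|\dd\mu<\infty$, with the Wasserstein distance $W_1$. Let $\cP^N$ be the subset of empirical measures of $N$ points. We denote by $\mathsf d$ the bounded Lipschitz distance, which metrizes narrow convergence. As in \cite{FLOS}, maps $H^N$ on $\R^d\times\cP^N$ \emph{$\cP_1$-converge} to $H$ if $H^{N_k}(\cdot,\mu_k)\to H(\cdot,\mu)$ locally uniformly whenever $N_k\to\infty$ and $\mu_k\in\cP^{N_k}$ converges to $\mu$ in $\cP_1$.

A continuous function $\zeta$ on $\R^d$ \emph{has a recession function} $\zeta^\infty$ if $\eps\zeta(\cdot/\eps)\to\zeta^\infty$ locally uniformly as $\eps\downarrow0$. Then $\zeta$ has linear growth, and $\zeta^\infty$ is continuous and positively $1$-homogeneous.

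\begin{definition}
For $\mu_n,\mu,\eta\in\cP_1$ we write $\mu_n\Rightarrow(\mu,\eta)$ if
\[
\int\zeta\dd\mu_n\to\int\zeta\dd\mu+\int\zeta^\infty\dd\eta
\]
for every $\zeta$ that has a recession function.
\end{definition}

Convergence in $\cP_1$ corresponds to $\eta=\delta_0$. In general $\eta$ is not unique, since it is only tested against homogeneous functions. The model case is
\begin{equation}\label{eq:model}
(1-\delta)\mu+\delta\,(\xi\mapsto\xi/\delta)_\sharp\eta\ \Rightarrow\ (\mu,\eta)\qquad\text{as }\delta\downarrow0 .
\end{equation}

\subsection{Doubling functions}

A \emph{gauge} is a convex function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$, $\phi\not\equiv0$ and $\phi(2r)\le C(1+\phi(r))$. A gauge is nondecreasing, has polynomial growth, and satisfies
\begin{equation}\label{eq:gauge}
r\le C(1+\phi(r)),\qquad \phi(r+s)\le C(1+\phi(r)+\phi(s)).
\end{equation}
Either it is superlinear, or $\phi(r)\le Cr$. Given a gauge $\chi$, we say that $\mu_n\to\mu$ \emph{with $\chi$-moments} if $\mu_n\to\mu$ narrowly and $\int\chi(|x|)\dd\mu_n\to\int\chi(|x|)\dd\mu<\infty$. Then $\chi(|x|)$ is uniformly integrable and $\mu_n\to\mu$ in $\cP_1$.

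\subsection{Convex functionals on measures}

Let $\psi:U\to[0,\infty)$ be convex with $\psi(0)=0$, and let $\psi^\infty(u)=\sup_{s>0}\psi(su)/s$. We identify a family $(\mu_t)$ with the measure $\mu=\mu_t\dd t$ on $[0,T)\times\R^d$. For a finite $U$-valued measure with Lebesgue decomposition $\nu=v\mu+\nu^s$, set
\[
\Psi(\nu|\mu)=\int\psi(v)\dd\mu+\Psi^\infty(\nu^s),\qquad
\Psi^\infty(\omega)=\int\psi^\infty\Big(\frac{\mathrm d\omega}{\mathrm d|\omega|}\Big)\dd|\omega| .
\]
We write $\Psi(\nu|\mu;O)$ and $\Psi^\infty(\omega;O)$ when the integrals are restricted to a set $O$. If $\psi$ is superlinear, $\Psi(\nu|\mu)<\infty$ forces $\nu\ll\mu$.

The functional $\Psi$ is associated with the convex $1$-homogeneous function $(a,b)\mapsto a\psi(b/a)$, extended by $\psi^\infty(b)$ at $a=0$. It is therefore subadditive in the pair $(\mu,\nu)$, and it does not increase when both measures are convolved with a probability kernel. For relatively open $O\subset[0,T)\times\R^d$, the functionals $\Psi(\cdot|\cdot;O)$ and $\Psi^\infty(\cdot;O)$ are sequentially lower semicontinuous under weak$^*$ convergence. This is \cite[Theorem 2.34]{AFP}, applied after extending the measures by zero to negative times.

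\subsection{The continuity equation}

Let $f$ be a Borel field with $|f(t,x)|\le C(1+|x|)$. Consider a Borel family $(\mu_t)\subset\cP_1$ with bounded first moments, and a finite $U$-valued measure $\nu$ on $[0,T)\times\R^d$. We say that $(\mu,\nu)$ \emph{solves $\partial_t\mu+\nabla\cdot(f\mu+\nu)=0$ with initial datum $\mu_0\in\cP_1$} if
\begin{equation}\label{eq:CE}
\int(\partial_t\zeta+f\cdot\nabla\zeta)\dd\mu+\int\nabla\zeta\cdot\mathrm d\nu+\int\zeta(0,\cdot)\dd\mu_0=0
\qquad\text{for all }\zeta\in C^1_c([0,T)\times\R^d).
\end{equation}
The measure $\nu$ may charge $\{t=0\}$, so an initial jump is allowed. For $\zeta\in C^1_c(\R^d)$ and a.e.\ $t$, \eqref{eq:CE} gives
\begin{equation}\label{eq:CEint}
\int\zeta\dd\mu_t=\int\zeta\dd\mu_0+\int_0^t\!\!\int f\cdot\nabla\zeta\dd\mu_s\dd s+\int_{[0,t)\times\R^d}\nabla\zeta\cdot\mathrm d\nu .
\end{equation}
By a cut-off argument this extends to Lipschitz functions of class $C^1$.

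Let $\lambda$ be the time marginal of $|\nu|$ plus a large multiple of the Lebesgue measure. Apply \eqref{eq:CEint} to a countable family of $1$-Lipschitz functions realizing $W_1$ by duality. We obtain
\begin{equation}\label{eq:BV}
W_1(\mu_s,\mu_t)\le\lambda([s,t))
\end{equation}
for $s\le t$ in a set of full measure containing $0$. Since $\cP_1$ is complete, taking left limits gives a representative satisfying \eqref{eq:BV} for all $0\le s\le t\le T$. We always use it. It is continuous outside the atoms of $\lambda$.

We shall use the \emph{superposition principle} \cite[Theorem 3.4]{AC}: if a narrowly continuous curve of probability measures solves $\partial_t\mu+\nabla\cdot(b\mu)=0$ and $\int|b|\dd\mu<\infty$, then there is a random absolutely continuous curve $X$ with $\dot X_t=b(t,X_t)$ a.e.\ and $\law(X_t)=\mu_t$ for all $t$.

Finally, $(\mu^n,\nu^n)\to(\mu,\nu)$ means that
\begin{equation}\label{eq:topology}
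\int_0^T\mathsf d(\mu^n_t,\mu_t)\dd t\to0\qquad\text{and}\qquad\nu^n\wsto\nu\ \text{ in the dual of }C_0([0,T)\times\R^d).
\end{equation}
This convergence is metrizable when the total variations are bounded. In all our diagonal arguments such a bound follows from a bound on the costs.

\section{The optimal control problem and main results}\label{sec:main}

\paragraph{Standing assumptions.}
\begin{itemize}
\item[(H1)] $\psi:U\to[0,\infty)$ is convex, $\psi(0)=0$, and for some gauge $\phi$
\[
\phi(|u|)-1\le\psi(u)\le C(1+\phi(|u|)).
\]
\item[(H2)] $F^N:\R^d\times\cP^N\to\R^d$ and $F:\R^d\times\cP_1\to\R^d$ are continuous, $F^N$ $\cP_1$-converges to $F$, and
\[
|F^N(x,\mu)|,\ |F(x,\mu)|\le B(1+|x|+m_1(\mu)).
\]
The uncontrolled component $G:=\sQ F$ satisfies
\[
|G(x,\mu)-G(x',\mu')|\le\Lambda\big(|x-x'|+W_1(\mu,\mu')\big).
\]
\item[(H3)] $L^N$ and $L$ are continuous and nonnegative, and $L^N$ $\cP_1$-converges to $L$. There is a gauge $\chi\ge\phi$ such that, for every $R$ and whenever $m_1(\mu),m_1(\mu')\le R$,
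\begin{align}
L^N(x,\mu)&\le C_R(1+\chi(|x|)),\notag\\
L(x',\mu')&\le C_R\big(1+L(x,\mu)+\phi(|x|)+\chi(|x-x'|)\big).\label{eq:dom}
\end{align}
\end{itemize}
Taking $x=0$ and $\mu=\delta_0$ in \eqref{eq:dom} gives $L(x',\mu')\le C_R(1+\chi(|x'|))$. If $L^N,L\le C_R(1+\phi(|x|))$, the two bounds in (H3) hold with $\chi=\phi$.

If $\phi$ is not superlinear we say that $\psi$ has \emph{linear growth}. In that case $\psi$ is Lipschitz and $\psi^\infty$ is finite.

\paragraph{Behaviour at infinity.}
We consider four situations. In the last three, $\psi$ has linear growth.
\begin{itemize}
\item[(S)] $\phi$ is superlinear.
\item[(C)] There is a superlinear $\theta:[0,\infty)\to[0,\infty)$ with $\theta(|\sP x|)\le C_R(1+L^N(x,\mu))$ whenever $m_1(\mu)\le R$.
\item[(N)] $F^{N_k}(\cdot,\mu_k)\to F(\cdot,\mu)$ and $L^{N_k}(\cdot,\mu_k)\to L(\cdot,\mu)$ locally uniformly whenever $N_k\to\infty$ and $\mu_k\in\cP^{N_k}$ converges narrowly to $\mu$ with bounded first moments.
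\item[(R)] $\chi=\phi$, and for $H=F$ and $H=L$ there are continuous maps $H(x;\mu,\eta)$ and $H^\infty(x;\mu,\eta)$ on $\R^d\times\cP_1\times\cP_1$ with the following property. If $\mu_n\Rightarrow(\mu,\eta)$ and $0<\eps_n\to0$, then
\begin{equation}\label{eq:R}
H_n(\cdot,\mu_n)\to H(\cdot;\mu,\eta),\qquad \eps_nH_n(\cdot/\eps_n,\mu_n)\to H^\infty(\cdot;\mu,\eta)
\end{equation}
locally uniformly. This is required for $H_n=H$, and also for $H_n=H^{N_n}$ when $\mu_n\in\cP^{N_n}$ and $N_n\to\infty$.
\end{itemize}
Under (R) we have $H(x;\mu,\delta_0)=H(x,\mu)$. Passing to the limit along \eqref{eq:model}, for $m_1(\mu)+m_1(\eta)\le R$ we find
\begin{equation}\label{eq:Rbounds}
\begin{aligned}
|F(x;\mu,\eta)|&\le B(1+|x|+R),& |F^\infty(\xi;\mu,\eta)|&\le B|\xi|,\\
0\le L(x;\mu,\eta)&\le C_R(1+|x|),& 0\le L^\infty(\xi;\mu,\eta)&\le C_R|\xi| .
\end{aligned}
\end{equation}
In the same way, $\sQ F(x;\mu,\eta)$ is $\Lambda$-Lipschitz in each variable, while $\sQ F^\infty$ is independent of $(\mu,\eta)$ and $\Lambda$-Lipschitz in $\xi$.

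\paragraph{The limit functional.}
From now on we fix $\mu_0$ with $\int\chi(|x|)\dd\mu_0<\infty$.

Under (S), (C) or (N), we set $\bE(\mu,\nu)=\cE(\mu,\nu)$ if $(\mu,\nu)$ solves \eqref{eq:vlasov} with initial datum $\mu_0$, and $\bE(\mu,\nu)=+\infty$ otherwise.

Under (R) we consider the system
\begin{equation}\label{eq:two}
\begin{cases}
\partial_t\mu+\nabla\cdot\big(F(x;\mu_t,\eta_t)\,\mu+\nu\big)=0&\text{with initial datum }\mu_0,\\
\partial_t\eta+\nabla\cdot\big(F^\infty(\xi;\mu_t,\eta_t)\,\eta+\omega\big)=0&\text{with initial datum }\delta_0,
\end{cases}
\end{equation}
with the cost
\[
\cE_2(\mu,\nu,\eta,\omega)=\int L(x;\mu_t,\eta_t)\dd\mu+\int L^\infty(\xi;\mu_t,\eta_t)\dd\eta+\Psi(\nu|\mu)+\Psi^\infty(\omega),
\]
and we set
\begin{equation}\label{eq:Ebar}
\bE(\mu,\nu)=\inf\big\{\cE_2(\mu,\nu,\eta,\omega):\ (\mu,\nu,\eta,\omega)\text{ solves \eqref{eq:two}}\big\},\qquad\inf\emptyset=+\infty .
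\end{equation}
One can think of $\eta$ as describing a fraction $\delta\ll1$ of the agents, located at the points $\xi/\delta$.

\paragraph{Main results.}
A \emph{strategy} is a pair $(\xx,\uu)\in AC([0,T];(\R^d)^N)\times L^1(0,T;U^N)$ solving \eqref{eq:state}. Its empirical and control measures are denoted by $\mu^N$ and $\nu^N$. For linear growth the infimum $E^N$ need not be attained. We call strategies $(\xx^N,\uu^N)$ \emph{almost minimizers} if $\cE^N(\xx^N,\uu^N)-E^N(\xx^N(0))\to0$.

In the next three theorems we assume (H1)--(H3) and one of (S), (C), (N), (R).

\begin{theorem}[Compactness]\label{thm:comp}
Let $(\xx^N,\uu^N)$ be strategies with bounded costs and $\mu^N_0\to\mu_0$ in $\cP_1$. Along a subsequence, $(\mu^N,\nu^N)$ converges to some $(\mu,\nu)$ with $\bE(\mu,\nu)<\infty$. Moreover $\mu^N_t\to\mu_t$ in $\cP_1$ uniformly in $t$ under {\rm(S)}, and for a.e.\ $t$ under {\rm(C)}. Under {\rm(R)} there is a solution $(\mu,\nu,\eta,\omega)$ of \eqref{eq:two} with $\mu^N_t\Rightarrow(\mu_t,\eta_t)$ for a.e.\ $t$.
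\end{theorem}

\begin{theorem}[$\Gamma$-convergence]\label{thm:gamma}
\leavevmode
\begin{enumerate}
\item If strategies $(\xx^N,\uu^N)$ satisfy $\mu^N_0\to\mu_0$ in $\cP_1$ and $(\mu^N,\nu^N)\to(\mu,\nu)$, then
\[
\liminf_{N\to\infty}\cE^N(\xx^N,\uu^N)\ge\bE(\mu,\nu).
\]
\item If $\bE(\mu,\nu)<\infty$, there are strategies such that $\mu^N_0\to\mu_0$ with $\chi$-moments, $(\mu^N,\nu^N)\to(\mu,\nu)$, and
\[
\lim_{N\to\infty}\cE^N(\xx^N,\uu^N)=\bE(\mu,\nu).
\]
Under {\rm(S)}, any initial data converging to $\mu_0$ with $\chi$-moments can be prescribed. Under {\rm(R)}, the infimum in \eqref{eq:Ebar} is attained.
\end{enumerate}
\end{theorem}

\begin{theorem}[Convergence of minima]\label{thm:min}
Let $\xx^N_0$ be any initial data whose empirical measures converge to $\mu_0$ with $\chi$-moments. Then
\[
\lim_{N\to\infty}E^N(\xx^N_0)=E(\mu_0)=\min\bE<\infty .
\]
Every sequence of almost minimizers starting from $\xx^N_0$ is relatively compact for \eqref{eq:topology}, and all its limit points minimize $\bE$.
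\end{theorem}

For the values alone, the most common setting needs no condition at infinity.

\begin{proposition}\label{prop:values}
Assume only {\rm(H1)--(H3)}, with $U=\R^d$, and let $F^N,L^N$ be the restrictions of $F,L$. Then $E^N(\xx^N_0)\to E(\mu_0)$ whenever $\mu^N_0\to\mu_0$ with $\chi$-moments.
\end{proposition}

\subsection{Examples}

Unless stated otherwise, $F^N$ and $L^N$ are the restrictions of $F$ and $L$.

\paragraph{Sparse control of flocking.}
Let $x=(q,p)\in\R^{2m}$, $U=\{0\}\times\R^m$, $\psi(u)=|u|$ and
\[
F(x,\mu)=\Big(p,\int a(|q-q'|)(p'-p)\dd\mu(q',p')\Big),\qquad L(x,\mu)=\Big|p-\int p'\dd\mu\Big|^2,
\]
with $a$ bounded and continuous. Then $G(x,\mu)=(p,0)$, (H3) holds with $\chi(r)=r+r^2$, and (C) holds with $\theta(r)=r^2$. Theorem \ref{thm:min} applies to all initial data converging in the $2$-Wasserstein distance.

\paragraph{First order models.}
Let $U=\R^d$, $\psi(u)=|u|$, $F(x,\mu)=b(x)+K*\mu(x)$, and let $L=L(x)\ge0$. Suppose that $b,K,L$ are continuous with linear growth. If $K(x)=o(|x|)$ at infinity, then (N) holds. If $b,K,L$ have recession functions, then (R) holds with
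\[
F(x;\mu,\eta)=b(x)+K*\mu(x)+\int K^\infty(-\xi)\dd\eta(\xi),\qquad F^\infty(\xi;\mu,\eta)=b^\infty(\xi)+K^\infty(\xi).
\]
For the first formula, note that $K(x-\cdot)$ has recession function $K^\infty(-\,\cdot)$ and depends continuously on $x$ in the norm $\sup|\zeta|/(1+|\cdot|)$. For the second, note that $\mu_n$, dilated by the factor $\eps_n$, tends to $\delta_0$ in $\cP_1$.

\begin{example}[Steering from infinity]\label{ex:escape}
Let $U=\R^2$, $T=1$, $\mu_0=\delta_0$, and
\[
\psi(u)=|u_1|+|u_2|,\qquad F(x,\mu)=8e_1\int x_2'\dd\mu(x'),\qquad L(x)=(1-x_1)_++\min\{1,|x_2|\}.
\]
Condition (R) holds with $F(x;\mu,\eta)=8e_1(\int x_2\dd\mu+\int\xi_2\dd\eta)$, $F^\infty=0$ and $L^\infty(\xi)=(-\xi_1)_+$. We claim that $\min\bE=\frac12$, and that the only minimizer is
\begin{equation}\label{eq:ghost}
\mu_t=\delta_{(2t,0)},\qquad\nu=0 .
\end{equation}
The value $\frac12$ is reached by \eqref{eq:ghost} when $\eta$ jumps at $t=0$ from $\delta_0$ to $\delta_{(0,1/4)}$.

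Conversely, take a solution of \eqref{eq:two}, and let $a_j$ be the total mass of $|\nu_j|+|\omega_j|$. Put $h(t)=\int x_2\dd\mu_t+\int\xi_2\dd\eta_t$ and $m(t)=\int x_1\dd\mu_t$. By \eqref{eq:CEint},
\[
h(t)=(\nu_2+\omega_2)([0,t)\times\R^2)\le a_2,\qquad m(t)\le a_1+8\int_0^th\dd s\le a_1+8a_2t .
\]
Jensen's inequality and the identity $\int_0^{1/2}(1-a_1-8a_2t)\dd t=\frac12-\frac{a_1}2-a_2$ give
\[
\cE_2\ge\frac12+\frac{a_1}2+\int_{1/2}^1(1-m)_+\dd t+\int\min\{1,|x_2|\}\dd\mu .
\]
If $\cE_2=\frac12$, then $a_1=0$ and $x_2=0$ $\mu$-a.e. Also $m=8a_2t\le1$ on $(0,\frac12)$, and $8a_2t\ge m\ge1$ on $(\frac12,1)$. Hence $a_2=\frac14$, and $\int\xi_2\dd\eta_t=h(t)=\frac14$ on $(0,\frac12)$. So all of $a_2$ is spent by $\omega_2$ at $t=0$. Thus $\nu=0$ and $h\equiv\frac14$, which gives \eqref{eq:ghost}.

By Theorem \ref{thm:min}, every sequence of almost minimizers converges to \eqref{eq:ghost}. This pair does not solve \eqref{eq:vlasov}, because $F(\cdot,\mu_t)=0$. It also follows that \eqref{eq:cost} has no minimizer among solutions of \eqref{eq:vlasov}, even if singular fluxes are allowed.
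\end{example}

\begin{example}[Some condition at infinity is needed]\label{ex:infinity}
In Example \ref{ex:escape}, replace the drifts by $F^N(x,\mu)=8e_1\int(x_2'-\sqrt N)_+\dd\mu(x')$ and $F=0$. Then (H1)--(H3) hold, and $E(\delta_0)\ge\inf_{a\ge0}\big(a+(1-a)_+\big)=1$. However, moving one agent to the height $\sqrt N+N/4$ in time $1/N$ shows that $\limsup_NE^N(0)\le\frac12$.
\end{example}

\begin{example}[Continuity of $L$ is not enough]\label{ex:L}
Let $U=\R$, $F=0$, $\psi(u)=u^2$ and $\mu_0=\delta_0$. Let $\mu_*$ be the exponential law of mean one. With $w=W_1(\mu,\mu_*)$, define
\[
L(x,\mu)=2w+w^{-1}(x+\log2w)_+\quad\text{if }w>0,\qquad L(x,\mu_*)=0 .
\]
This function is continuous on $\R\times\cP_1$. We have $\int(x-r)_+\dd\mu_*\le e^{-r}$, with equality for $r\ge0$. For $0<w\le\frac12$ this gives $\int(x+\log2w)_+\dd\mu\ge2w-w=w$. Hence $\int L(x,\mu)\dd\mu\ge1$ for every $\mu\ne\mu_*$, and $E^N\ge T$.

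On the other hand, let $\mu_t$ be the law of $\min\{t,1\}Y$, where $Y$ has law $\mu_*$. The control cost is $2$. The running cost is at most $4$ for $t<1$, and vanishes afterwards. So $E(\delta_0)\le6$, and the values do not converge to $E(\delta_0)$ when $T>6$.

These data satisfy the hypotheses listed in the arXiv version of \cite{FLOS}. There, Step 6 of the proof of the $\limsup$ inequality uses a global domination of the running costs, which has to be regarded as an additional assumption. Condition (H3) plays that role here.
\end{example}

\begin{example}[Continuity of $G$ is not enough]\label{ex:G}
Let $d=1$, $U=\{0\}$, $F(x)=2\sqrt{|x|}$ and $L(x)=\min\{1,|x|\}$. Then $E(\delta_0)=0$. If all agents start at $1/N$, then $x_i(t)\ge t^2$, so $E^N\ge\int_0^T\min\{1,t^2\}\dd t$.
\end{example}

\section{The finite dimensional problem}

In this section $(\xx^N,\uu^N)$ are strategies with bounded costs, and $\mu^N_0\to\mu_0$ in $\cP_1$. We drop the superscript $N$ on individual agents. Uniform integrability refers to the normalized counting measures on $\{1,\dots,N\}$. Set
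\[
r_i=1+|x_i(0)|+\int_0^T|u_i|\dd t .
\]

\begin{lemma}\label{lem:apriori}
There are $M,C$ independent of $N$ such that
\begin{equation}\label{eq:apriori}
\frac1N\sum_{i=1}^Nr_i\le M,\qquad\|x_i\|_\infty+\int_0^T|\dot x_i|\dd t\le Cr_i .
\end{equation}
Along a subsequence, $\nu^N\wsto\nu$ and $\mu^N_t\to\mu_t$ narrowly for every $t$. The latter convergence holds in $\cP_1$, uniformly in $t$ under {\rm(S)} and for a.e.\ $t$ under {\rm(C)}.
\end{lemma}

\begin{proof}
The first bound follows from (H1) and \eqref{eq:gauge}. Averaging \eqref{eq:state} over $i$ and using Gronwall's lemma bounds $m_1(\mu^N_t)$ uniformly. Gronwall's lemma for a single agent then gives the second bound. Hence the measures $\nu^N$ are bounded, the $\mu^N_t$ are tight, and $t\mapsto\int\zeta\dd\mu^N_t$ has uniformly bounded variation for each $\zeta\in C^1_c(\R^d)$. Helly's theorem for a countable dense family of functions $\zeta$ provides the subsequence.

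Under (S), the controls are uniformly integrable in $(i,t)$, and so the $r_i$ are uniformly integrable. The curves $\mu^N$ are then equicontinuous with values in a compact subset of $\cP_1$, and they converge uniformly.

Under (C), $\frac1N\sum_i\int\theta(|\sP x_i|)\dd t$ is bounded. So $|\sP x_i(t)|$ is uniformly integrable in $(i,t)$. Since $\sQ\dot x_i=\sQ F^N(x_i,\mu^N_t)$, Gronwall's lemma gives
\[
\|\sQ x_i\|_\infty\le C\Big(1+|x_i(0)|+\int_0^T|\sP x_i|\dd t\Big).
\]
Thus $|x_i(t)|$ is uniformly integrable in $(i,t)$, and $\int m_1(\mu^N_t)\dd t\to\int m_1(\mu_t)\dd t$. Also $m_1(\mu_t)\le\liminf_Nm_1(\mu^N_t)$ for every $t$. Together these imply $m_1(\mu^N_t)\to m_1(\mu_t)$ in $L^1(0,T)$, hence a.e.\ along a further subsequence.
\end{proof}

We now isolate the agents that may escape. Along a subsequence, the distribution of the $r_i$ converges narrowly to a law with finite mean $\bar r$. Choose $R_N\to\infty$ so slowly that $\frac1N\sum_i\min\{r_i,R_N\}\to\bar r$. Then $\min\{r_i,R_N\}$ converges in law and in mean, so it is uniformly integrable. Define
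\[
I_N=\{i:r_i>R_N\},\qquad\eps_i=\frac M{r_i},\qquad\xi_i=\eps_ix_i,\qquad a_i=\frac1{N\eps_i}\qquad(i\in I_N).
\]
By \eqref{eq:apriori},
\begin{equation}\label{eq:far}
\frac{\#I_N}N\le\frac M{R_N},\qquad\eps_i\le\frac M{R_N},\qquad\|\xi_i\|_\infty+\int_0^T|\dot\xi_i|\dd t\le CM,\qquad\sum_{i\in I_N}a_i\le1 .
\end{equation}
We can therefore introduce probability measures and fluxes
\[
\eta^N_t=\sum_{i\in I_N}a_i\delta_{\xi_i(t)}+\Big(1-\sum_{i\in I_N}a_i\Big)\delta_0,\qquad
\omega^N=\frac1N\sum_{i\in I_N}u_i(t)\delta_{\xi_i(t)}\dd t .
\]

\begin{lemma}\label{lem:split}
Along a further subsequence, $\omega^N\wsto\omega$ and $\eta^N_t\to\eta_t$ narrowly for every $t$, with $\eta_0=\delta_0$. Moreover $\mu^N_t\Rightarrow(\mu_t,\eta_t)$ for every $t$.
\end{lemma}

\begin{proof}
Compactness follows from \eqref{eq:far} and Helly's theorem, as before. We have $m_1(\eta^N_0)=\frac1N\sum_{i\in I_N}|x_i(0)|\to0$, because the initial data are uniformly integrable and $\#I_N/N\to0$.

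Let $\zeta$ have a recession function. The measures $\frac1N\sum_{i\notin I_N}\delta_{x_i(t)}$ converge narrowly to $\mu_t$. Their first moments are uniformly integrable, since $|x_i|\le C\min\{r_i,R_N\}$ for $i\notin I_N$. So these agents contribute $\int\zeta\dd\mu_t$ to the limit of $\int\zeta\dd\mu^N_t$. By \eqref{eq:far} and $\zeta^\infty(0)=0$, the others contribute
\begin{equation}\label{eq:farsum}
\frac1N\sum_{i\in I_N}\zeta(x_i(t))=\sum_{i\in I_N}a_i\,\eps_i\zeta(\xi_i(t)/\eps_i)=\int\zeta^\infty\dd\eta^N_t+o(1).
\end{equation}
The $\eta^N_t$ are supported in a fixed ball, so this tends to $\int\zeta^\infty\dd\eta_t$.
\end{proof}

\section{Random trajectories and their approximation}

This section uses only (H1)--(H3). A \emph{process} is a random element $X$ of $W^{1,1}(0,T;\R^d)$ with $\EE\|X\|_{W^{1,1}}<\infty$. We write
\[
\mu^X_t=\law(X_t),\qquad u^X_t=\dot X_t-F(X_t,\mu^X_t).
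\]
The process is \emph{admissible} if $\sQ u^X=0$. Its cost and flux are then defined by
\[
J(X)=\EE\int_0^T\big(L(X_t,\mu^X_t)+\psi(u^X_t)\big)\dd t,\qquad
\int g\cdot\mathrm d\nu^X=\EE\int_0^Tg(t,X_t)\cdot u^X_t\dd t .
\]
The pair $(\mu^X,\nu^X)$ solves \eqref{eq:vlasov}, $\nu^X\ll\mu^X$, and $\cE(\mu^X,\nu^X)\le J(X)$ by Jensen's inequality. Conversely, by the superposition principle, every solution of \eqref{eq:vlasov} with $\nu\ll\mu$ has the form $(\mu^X,\nu^X)$ for an admissible $X$ with $J(X)=\cE(\mu,\nu)$. Hence
\begin{equation}\label{eq:Lagr}
E(\mu_0)=\inf\{J(X):X\text{ admissible},\ \law(X_0)=\mu_0\}.
\end{equation}

The next lemma says that the controlled component of a process can be chosen freely.

\begin{lemma}\label{lem:correct}
Let $\tilde X_0$ be an integrable random vector, and $\tilde Z$ a $U$-valued process with $\tilde Z_0=\sP\tilde X_0$. There is a unique admissible process $\tilde X$ with initial value $\tilde X_0$ and $\sP\tilde X=\tilde Z$. For every process $X$ on the same probability space,
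\begin{equation}\label{eq:correct}
\|\sQ\tilde X-\sQ X\|_\infty\le C(D+\EE D),\qquad
D:=|\tilde X_0-X_0|+\int_0^T\big(|\tilde Z_t-\sP X_t|+|\sQ u^X_t|\big)\dd t ,
\end{equation}
where $C$ depends only on $\Lambda$ and $T$.
\end{lemma}

\begin{proof}
The component $Y=\sQ\tilde X$ must solve $\dot Y_t=G(Y_t+\tilde Z_t,\law(Y_t+\tilde Z_t))$ with $Y_0=\sQ\tilde X_0$. Since $G$ is Lipschitz, Picard iteration in $L^1(\Omega;C([0,T];U^\perp))$ gives a unique solution. The difference $\Delta_t=|Y_t-\sQ X_t|$ satisfies
\[
\Delta_t\le(1+\Lambda)(D+\EE D)+\Lambda\int_0^t(\Delta_s+\EE\Delta_s)\dd s .
\]
Apply Gronwall's lemma first to $\EE\Delta_t$ and then pathwise.
\end{proof}

Note that $\tilde X$ is a measurable function of $(\tilde X_0,\tilde Z)$, determined by the law of this pair. Choosing $\tilde Z$ constant in time and $\law(\tilde X_0)=\mu_0$ gives $\|\tilde X\|_\infty\le C(1+|\tilde X_0|)$. So $E(\mu_0)<\infty$ by (H1) and (H3).

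\begin{proposition}\label{prop:sample}
Let $X$ be admissible with $J(X)<\infty$. Let $\xx^N_0$ be initial data whose empirical measures converge to $\law(X_0)$ with $\chi$-moments. Then there are strategies starting from $\xx^N_0$ such that
\[
\sup_tW_1(\mu^N_t,\mu^X_t)\to0,\qquad\nu^N\wsto\nu^X,\qquad\cE^N(\xx^N,\uu^N)\to J(X).
\]
\end{proposition}

\begin{proof}
Put $V=\sP(X-X_0)$ and $\cI(\gamma)=\int_0^T\phi(|\dot\gamma|)\dd t$. Gronwall's lemma gives $\|X\|_\infty\le C(1+|X_0|+\int|u^X|\dd t)$. By Jensen's inequality, \eqref{eq:gauge} and (H1), it follows that
\begin{equation}\label{eq:phimoment}
\EE\,\phi(\|X\|_\infty)+\EE\,\cI(X)<\infty .
\end{equation}

STEP 1: (\textbf{Truncation.}) Let $A_k=\{\cI(V)\le k\}$. Let $X^k$ be the admissible process with $X^k_0=X_0$ and $\sP X^k=\sP X_0+\one_{A_k}V$. In \eqref{eq:correct} we have $D=\one_{A_k^c}\int|V|\dd t$. Hence $\|X^k-X\|_\infty\to0$ almost surely and in $L^1$, and $\|X^k-X\|_\infty\le C$ on $A_k$. Outside $A_k$ the component $\sP X^k$ is constant, so $\|X^k\|_\infty\le C(1+|X_0|)$ there. By (H1)--(H3),
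\begin{align*}
L(X^k_t,\mu^{X^k}_t)&\le C\big(1+L(X_t,\mu^X_t)+\phi(\|X\|_\infty)+\chi(|X_0|)\big),\\
|u^{X^k}_t|+\psi(u^{X^k}_t)&\le C\big(1+\phi(|\dot X_t|)+\phi(\|X\|_\infty)\big).
\end{align*}
The right-hand sides are integrable by \eqref{eq:phimoment}, and $u^{X^k}\to u^X$ a.e. Dominated convergence gives $J(X^k)\to J(X)$ and $\nu^{X^k}\wsto\nu^X$. By a diagonal argument we may therefore assume that $\cI(V)\le k$ almost surely.

STEP 2: (\textbf{Choice of the increments.}) After enlarging the probability space, let $\iota_N$ be uniform on $\{1,\dots,N\}$ with $\EE|x^N_{0,\iota_N}-X_0|=W_1(\mu^N_0,\law(X_0))$. Draw paths $\gamma^N_i$ independently, where $\gamma^N_i$ has the conditional law of $V$ given $\iota_N=i$. For a bounded Borel function $h$ on $\R^d\times W^{1,1}$, Hoeffding's inequality and the Borel--Cantelli lemma give
\[
\frac1N\sum_{i=1}^Nh(x^N_{0,i},\gamma^N_i)-\EE\,h(x^N_{0,\iota_N},V)\to0\qquad\text{almost surely.}
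\]
Apply this to a countable convergence-determining family of bounded continuous functions and to $h=\min\{\cI(\gamma),k\}$, and fix a realization. We obtain $U$-valued paths with $\gamma^N_i(0)=0$ and $\cI(\gamma^N_i)\le k$ such that
\[
\frac1N\sum_i\delta_{(x^N_{0,i},\gamma^N_i)}\to\law(X_0,V)\ \text{ narrowly},\qquad\frac1N\sum_i\cI(\gamma^N_i)\to\EE\,\cI(V).
\]
By Skorokhod's theorem, we can realize these laws on one probability space by variables $(X^N_0,V^N)$ converging almost surely to $(X_0,V)$ in $\R^d\times W^{1,1}$. We rebuild $X$ on this space from $(X_0,V)$. The nonnegative functions $\chi(|X^N_0|)$ and $\phi(|\dot V^N_t|)$ converge in measure, and their integrals converge to those of the limits. So they are uniformly integrable on $\Omega\times[0,T]$.

STEP 3: (\textbf{The agents.}) Put $\sP x_i=\sP x^N_{0,i}+\gamma^N_i$, and solve
\[
\sQ\dot x_i=\sQ F^N(x_i,\mu^N_t),\qquad\sQ x_i(0)=\sQ x^N_{0,i},
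\]
by Peano's theorem. We solve the system for the distinct pairs $(x^N_{0,i},\gamma^N_i)$, counted with multiplicity, so that $x_i$ is a function of its pair. The controls $u_i=\dot\gamma^N_i-\sP F^N(x_i,\mu^N_t)$ define a strategy. Let $X^N$ and $u^N$ be the trajectory and the control attached to $(X^N_0,V^N)$. Then $\law(X^N_t)=\mu^N_t$, and Gronwall's lemma gives
\begin{equation}\label{eq:linear}
\|X^N\|_\infty\le C(1+|X^N_0|).
\end{equation}
In particular all the $\mu^N_t$ lie in a compact subset of $\cP_1$. By $\cP_1$-convergence and the continuity of $F$, it follows that $(F^N-F)(\cdot,\mu^N_t)\to0$ locally uniformly, and uniformly in $t$. Since $\sQ u^{X^N}_t=\sQ(F^N-F)(X^N_t,\mu^N_t)$, \eqref{eq:linear} and Vitali's theorem give $\EE\int|\sQ u^{X^N}|\dd t\to0$. Lemma \ref{lem:correct} now yields $\EE\|X^N-X\|_\infty\to0$.

Consequently $u^N\to u^X$ and $L^N(X^N_t,\mu^N_t)\to L(X_t,\mu^X_t)$ in measure. Finally,
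\[
L^N(X^N_t,\mu^N_t)+\psi(u^N_t)+|u^N_t|\le C\big(1+\chi(|X^N_0|)+\phi(|\dot V^N_t|)\big),
\]
and the right-hand side is uniformly integrable. Vitali's theorem gives the convergence of the costs and of the fluxes.
\end{proof}

\section{Proof of the main theorems}

\subsection{Compactness and the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:comp} and of Theorem \ref{thm:gamma}(1)]
Consider strategies with bounded costs, and pass to the subsequences of Section 4. It suffices to prove that $\bE(\mu,\nu)\le\liminf_N\cE^N(\xx^N,\uu^N)$ along them. The pair $(\mu^N,\nu^N)$ satisfies \eqref{eq:CE} with drift $F^N(\cdot,\mu^N_t)$. By subadditivity, for every Borel set $O$,
\begin{equation}\label{eq:sub}
\Psi(\nu^N|\mu^N;O)\le\frac1N\sum_{i=1}^N\int_0^T\one_O(t,x_i(t))\,\psi(u_i(t))\dd t .
\end{equation}

\textbf{Cases (S), (C), (N).} For a.e.\ $t$ we have $F^N(\cdot,\mu^N_t)\to F(\cdot,\mu_t)$ and $L^N(\cdot,\mu^N_t)\to L(\cdot,\mu_t)$ locally uniformly, by Lemma \ref{lem:apriori} or by (N). Dominated convergence in $t$ shows that $(\mu,\nu)$ solves \eqref{eq:vlasov}. The lower bound for the running cost follows from $L^N\ge0$ and Fatou's lemma. The one for the control cost follows from \eqref{eq:sub} and lower semicontinuity.

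\textbf{Case (R).} STEP 1: (\textbf{Equations and running cost.}) By Lemma \ref{lem:split} and \eqref{eq:R}, $F^N(\cdot,\mu^N_t)\to F(\cdot;\mu_t,\eta_t)$ locally uniformly for each $t$. This gives the first equation in \eqref{eq:two}. For $i\in I_N$ we have
\[
\dot\xi_i=\eps_iF^N(\xi_i/\eps_i,\mu^N_t)+\eps_iu_i,\qquad a_i\eps_i=1/N .
\]
For fixed $t$, \eqref{eq:R} and \eqref{eq:far} show that the first term differs from $F^\infty(\xi_i;\mu_t,\eta_t)$ by $o(1)$, uniformly in $i$. It is also bounded uniformly in $i,t,N$. We compute the derivative of $\int\zeta(t,\cdot)\dd\eta^N_t$, use $F^\infty(0;\mu_t,\eta_t)=0$, and pass to the limit. This gives the second equation in \eqref{eq:two}.

Splitting the sum as in \eqref{eq:farsum}, for each $t$ we also obtain
\[
\liminf_N\int L^N(x,\mu^N_t)\dd\mu^N_t\ge\int L(x;\mu_t,\eta_t)\dd\mu_t+\int L^\infty(\xi;\mu_t,\eta_t)\dd\eta_t .
\]
By Fatou's lemma this can be integrated in time.

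STEP 2: (\textbf{$\omega$ does not charge $\{\xi=0\}$.}) An agent in $I_N$ may also use its control in a bounded region, and that effort appears in $\nu$. This step and the next ensure that it is not counted twice. Test the second equation with
\[
\zeta(t,\xi)=\alpha(t)\,(b\cdot\xi)\,\rho(\xi/r),
\]
where $\alpha\in C^1_c([0,T))$, $b\in\R^d$, and $\rho\in C^1_c(\R^d)$ equals $1$ near $0$. The initial term vanishes. The terms containing $\partial_t\zeta$ and $F^\infty$ are $O(r)$ by \eqref{eq:Rbounds}. As $r\to0$, $\nabla\zeta$ converges boundedly and pointwise to $\alpha(t)\,b\,\one_{\{\xi=0\}}$. Hence $\int_{\{\xi=0\}}\alpha(t)\,b\cdot\mathrm d\omega=0$ for all $\alpha$ and $b$, which proves the claim.

STEP 3: (\textbf{Control cost.}) Fix $r,\varrho,\kappa>0$. If $i\in I_N$ and $|\xi_i(t)|>r$, then $|x_i(t)|>rR_N/M$, which exceeds $\varrho$ for large $N$. So the sets
\[
\{(i,t):|x_i(t)|<\varrho\}\qquad\text{and}\qquad\{(i,t):i\in I_N,\ |\xi_i(t)|>r\}
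\]
are disjoint for large $N$. By Dini's theorem on the unit sphere of $U$, we have $\psi(u)\ge\psi^\infty(u)-\kappa|u|-C_\kappa$. Using \eqref{eq:sub} and the subadditivity of $\psi^\infty$, we get
\[
\frac1N\sum_i\int_0^T\psi(u_i)\dd t\ge\Psi(\nu^N|\mu^N;\{|x|<\varrho\})+\Psi^\infty(\omega^N;\{|\xi|>r\})-\kappa M-C_\kappa T\,\frac{\#I_N}N .
\]
Let $N\to\infty$ and use lower semicontinuity. Then let $\kappa\to0$, $\varrho\to\infty$ and $r\to0$. By Step 2 the resulting lower bound is $\Psi(\nu|\mu)+\Psi^\infty(\omega)$. Altogether,
\begin{equation}\label{eq:liminf2}
\bE(\mu,\nu)\le\cE_2(\mu,\nu,\eta,\omega)\le\liminf_N\cE^N(\xx^N,\uu^N).\qedhere
\end{equation}
\end{proof}

\subsection{Approximation of singular fluxes}

In this subsection and the next, $\psi$ has linear growth. We first regularize the linear equation by convolution, as in \cite[Section 8.1]{AGS}. Two adjustments are needed. A small background density must carry the parts of $\nu$ that lie where there is no mass. Also, the error in the uncontrolled directions must be small along every trajectory, because the flux may concentrate on very few of them.

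\begin{lemma}\label{lem:mollify}
Let $(\mu,\nu)$ solve \eqref{eq:CE}, with an initial datum of finite $\chi$-moment. Suppose that $f$ is continuous at $(t,x)$ for all $x$ and all $t$ outside a countable set, and that for some finite measure $\lambda$
\begin{equation}\label{eq:Qf}
|\sQ f(s,x)-\sQ f(t,x')|\le\Lambda|x-x'|+\lambda([s,t)),\qquad0\le s\le t\le T .
\end{equation}
Let $\ell\ge1$ be a continuous function with $\int\ell\dd\mu<\infty$, $\ell(x)\le C(1+\chi(|x|))$, and $\ell(x+a)\le C\ell(x)$ for $|a|\le1$. Then there are processes $X^\eps$ with
\[
\dot X^\eps_t=f(t,X^\eps_t)+v^\eps_t+e^\eps_t,\qquad v^\eps_t\in U,
\]
such that, as $\eps\to0$:
\begin{itemize}
\item[\rm(a)] $\mu^\eps_t:=\law(X^\eps_t)\to\mu_t$ in $\cP_1$ for every $t\in[0,T]$, with uniformly bounded first moments, and the families $\chi(|X^\eps_0|)$ and $\ell(X^\eps_t)$ are uniformly integrable on $\Omega\times[0,T]$;
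\item[\rm(b)] $\EE\int_0^T|e^\eps|\dd t\to0$, and $\int_0^T|\sQ e^\eps|\dd t\le C\eps$ almost surely;
\item[\rm(c)] $\EE\int_0^T\psi(v^\eps)\dd t\le\Psi(\nu|\mu)$, and $\EE\int_0^Tg(t,X^\eps_t)\cdot v^\eps_t\dd t\to\int g\cdot\mathrm d\nu$ for every $g\in C_c([0,T)\times\R^d;\R^d)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $t\in[-1,0)$ set $f(t,x)=\sQ f(0,x)$ and $\nu=0$. Let $\mu_t$ be the image of the initial datum under the backward flow of this Lipschitz field. The extended pair solves the equation in $(-1,T)\times\R^d$, and its $\chi$-moments are bounded for $t\le0$. After enlarging $\lambda$, both \eqref{eq:BV} and \eqref{eq:Qf} hold on $[-1,T]$.

For $t\ge0$ let $\beta_t$ be the image of the standard Gaussian measure under the flow of $\sQ f$. This flow is bi-Lipschitz. So $\beta_t$ is equivalent to the Lebesgue measure and has bounded $\chi$-moments.

Let $k_\eps$ be a smooth probability density supported in $(0,\eps)\times B_\eps$. On $[0,T]\times\R^d$ define $\mu^\eps$ and the fields $v^\eps,e^\eps$ by
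\begin{align*}
\mu^\eps&=(1-\eps)\,k_\eps*\mu+\eps\beta,\qquad v^\eps\mu^\eps=(1-\eps)\,k_\eps*\nu,\\
e^\eps\mu^\eps&=(1-\eps)\big[k_\eps*(f\mu)-f\,(k_\eps*\mu)\big]-\eps\,(\sP f)\beta .
\end{align*}
The fields are well defined because $\mu^\eps$ has an a.e.\ positive density. The curve $\mu^\eps$ is narrowly continuous and solves the continuity equation with the integrable velocity $f+v^\eps+e^\eps$. The superposition principle gives $X^\eps$, and we evaluate $v^\eps$ and $e^\eps$ along it.

(a) We have $W_1((k_\eps*\mu)_t,\mu_t)\le\eps+\lambda([t-\eps,t))\to0$. The backward flow has linear growth, so $\chi(|X^\eps_0|)$ is uniformly integrable. The uniform integrability of $\ell$ follows from
\[
\int_0^T\!\!\int_{|x|>r+1}\ell\dd\mu^\eps_t\dd t\le C\int_{-1}^T\int_{|x|>r}\ell\dd\mu_t\dd t+\int_0^T\!\!\int_{|x|>r}\ell\dd\beta_t\dd t .
\]

(b) We have
\[
\int|e^\eps|\dd\mu^\eps\le C\eps+\sup_{0<h<\eps,\ |a|<\eps}\ \int_{-h}^{T-h}\!\!\int|f(s,x)-f(s+h,x+a)|\dd\mu_s(x)\dd s ,
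\]
which tends to $0$ by dominated convergence. The term containing $\beta$ takes values in $U$. So \eqref{eq:Qf} gives
\[
|\sQ e^\eps(t,x)|\le\Lambda\eps+\lambda([t-\eps,t))\qquad\mu^\eps\text{-a.e.}
\]
The right-hand side does not depend on $x$, and its integral over $[0,T]$ is at most $C\eps$.

(c) The value of $\Psi$ does not increase under convolution, under multiplication by $1-\eps$, or when $(\eps\beta,0)$ is added. This gives the first claim. The second is the convergence $k_\eps*\nu\wsto\nu$.
\end{proof}

We now make these processes admissible. Put
\begin{equation}\label{eq:ell}
\ell(x)=1+|x|+L(x,\delta_0).
\end{equation}
By \eqref{eq:dom} and $\phi(r)\le Cr$, this function satisfies the growth conditions of Lemma \ref{lem:mollify}. It is also $\mu$-integrable whenever the running cost of $\mu$ is finite.

\begin{lemma}\label{lem:close}
Let $X^\eps$ be processes with $\dot X^\eps_t=F(X^\eps_t,\mu_t)+v^\eps_t+e^\eps_t$ and $v^\eps_t\in U$, satisfying {\rm(a)} and {\rm(b)} with $\ell$ as in \eqref{eq:ell}. Let $\tilde X^\eps_0$ be random vectors such that $\EE|\tilde X^\eps_0-X^\eps_0|\to0$ and $\chi(|\tilde X^\eps_0|)$ is uniformly integrable. Let $\tilde X^\eps$ be the admissible process with this initial value and $\sP\tilde X^\eps=\sP(X^\eps+\tilde X^\eps_0-X^\eps_0)$. Then there are numbers $\sigma_\eps\to0$ with
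\begin{equation}\label{eq:close1}
\|\tilde X^\eps-X^\eps\|_\infty\le C|\tilde X^\eps_0-X^\eps_0|+\sigma_\eps\qquad\text{almost surely,}
\end{equation}
and
\begin{equation}\label{eq:close2}
\EE\int_0^T|u^{\tilde X^\eps}-v^\eps|\dd t\to0,\qquad\EE\int_0^TL(\tilde X^\eps_t,\mu^{\tilde X^\eps}_t)\dd t\to\int L(x,\mu_t)\dd\mu .
\end{equation}
\end{lemma}

\begin{proof}
We have $|\sQ u^{X^\eps}_t|\le|\sQ e^\eps_t|+\Lambda W_1(\mu^\eps_t,\mu_t)$. The time integral of this tends to $0$ uniformly on $\Omega$, so \eqref{eq:close1} follows from Lemma \ref{lem:correct}. In particular $\mu^{\tilde X^\eps}_t\to\mu_t$ in $\cP_1$ for every $t$. Next,
\[
u^{\tilde X^\eps}_t-v^\eps_t=\sP e^\eps_t+\sP F(X^\eps_t,\mu_t)-\sP F(\tilde X^\eps_t,\mu^{\tilde X^\eps}_t).
\]
For fixed $t$, the variables $X^\eps_t$ and $\tilde X^\eps_t$ are uniformly integrable and their difference tends to $0$ in $L^1$. By continuity and linear growth of $F$, the difference of the last two terms tends to $0$ in $L^1(\Omega)$, boundedly in $t$. This proves the first limit in \eqref{eq:close2}.

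For fixed $t$, the variable $L(\tilde X^\eps_t,\mu^{\tilde X^\eps}_t)$ converges in law to $L(\cdot,\mu_t)$ under $\mu_t$. By \eqref{eq:dom} and \eqref{eq:close1},
\[
L(\tilde X^\eps_t,\mu^{\tilde X^\eps}_t)\le C\big(\ell(X^\eps_t)+\chi(|X^\eps_0|)+\chi(|\tilde X^\eps_0|)\big).
\]
The right-hand side is uniformly integrable on $\Omega\times[0,T]$, and the second limit follows.
\end{proof}

\subsection{Approximation of the population at infinity}

Assume (R). We define a \emph{doubled problem} with states $(x,\xi)\in\R^{2d}$ and controls $(u,w)\in U\times U$. For a measure on $\R^{2d}$ with marginals $\mu$ and $\eta$, its drift, running cost and control cost are
\[
\big(F(x;\mu,\eta),\,F^\infty(\xi;\mu,\eta)\big),\qquad L(x;\mu,\eta)+L^\infty(\xi;\mu,\eta),\qquad\psi(u)+\psi^\infty(w).
\]
By \eqref{eq:Rbounds} and the sentence after it, these data satisfy the conditions imposed on $F,L,\psi$ in (H1)--(H3), with linear gauges. So Lemmas \ref{lem:correct} and \ref{lem:close} apply to the doubled problem. We denote its cost by $J_2$.

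\begin{lemma}\label{lem:infinity}
Let $(X,\Xi)$ be admissible for the doubled problem, with controls $(u,w)$. Let $A$ be an independent event of probability $\delta$. There are admissible processes $S^\delta$ for the original problem, with $S^\delta_0=X_0+\delta^{-1}\one_A\Xi_0$, such that as $\delta\to0$
\begin{gather*}
\law(S^\delta_t)\to\law(X_t)\ \text{ narrowly for every }t,\qquad\limsup J(S^\delta)\le J_2(X,\Xi),\\
\int g\cdot\mathrm d\nu^{S^\delta}\to\EE\int_0^Tg(t,X_t)\cdot u_t\dd t\qquad\text{for every }g\in C_c([0,T)\times\R^d;\R^d).
\end{gather*}
\end{lemma}

\begin{proof}
Let $\mu_t$ and $\eta_t$ be the laws of $X_t$ and $\Xi_t$. We use the following observation twice. Suppose that $(X^\delta,\Xi^\delta)\to(X,\Xi)$ in $L^1(\Omega;C([0,T];\R^{2d}))$, and put
\[
\rho^\delta_t=(1-\delta)\law(X^\delta_t)+\delta\law(\Xi^\delta_t/\delta).
\]
Then $\rho^\delta_t\Rightarrow(\mu_t,\eta_t)$ for each $t$ by Vitali's theorem, and the first moments are bounded. By \eqref{eq:R} and linear growth, for $H=F$ and $H=L$,
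\begin{equation}\label{eq:twice}
H(X^\delta_t,\rho^\delta_t)\to H(X_t;\mu_t,\eta_t),\qquad\delta H(\Xi^\delta_t/\delta,\rho^\delta_t)\to H^\infty(\Xi_t;\mu_t,\eta_t)
\end{equation}
in $L^1(\Omega\times[0,T])$.

Work on $\Omega\times\{0,1\}$ with $A=\Omega\times\{1\}$, and set $\bar S^\delta=X+\delta^{-1}\one_A\Xi$. Applying \eqref{eq:twice} to the pair $(X,\delta X+\Xi)$ gives $\EE\int|\sQ u^{\bar S^\delta}|\dd t\to0$. Let $S^\delta$ be the admissible process with the same initial value and the same controlled component as $\bar S^\delta$. Write $S^\delta=X^\delta$ outside $A$ and $S^\delta=\Xi^\delta/\delta$ on $A$, where $X^\delta,\Xi^\delta$ are processes on $\Omega$. By Lemma \ref{lem:correct},
\[
(1-\delta)\,\EE\|X^\delta-X\|_\infty+\EE\|\Xi^\delta-\delta X-\Xi\|_\infty=\EE\|S^\delta-\bar S^\delta\|_\infty\to0 .
\]
So \eqref{eq:twice} applies to $(X^\delta,\Xi^\delta)$, and now $\rho^\delta_t=\law(S^\delta_t)$.

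The control of $S^\delta$ equals $u^\delta$ outside $A$ and $w^\delta/\delta$ on $A$, where
\[
u^\delta=\sP\dot X-\sP F(X^\delta,\rho^\delta)\to u,\qquad
w^\delta=\sP(\delta\dot X+\dot\Xi)-\delta\,\sP F(\Xi^\delta/\delta,\rho^\delta)\to w
\]
in $L^1(\Omega\times[0,T])$. The bound on the cost follows from \eqref{eq:twice}, the inequality $\delta\psi(b/\delta)\le\psi^\infty(b)$, and the Lipschitz continuity of $\psi$ and $\psi^\infty$. Finally,
\[
\int g\cdot\mathrm d\nu^{S^\delta}=(1-\delta)\,\EE\int_0^Tg(t,X^\delta_t)\cdot u^\delta_t\dd t+\EE\int_0^Tg(t,\Xi^\delta_t/\delta)\cdot w^\delta_t\dd t .
\]
The first term has the required limit. The second tends to $0$, for two reasons. On $\{\Xi_t\ne0\}$ the bounded factor $g(t,\Xi^\delta_t/\delta)$ tends to $0$ in measure. On $\{\Xi_t=0\}$ we have $\dot\Xi_t=0$ a.e.\ and $F^\infty=0$, so $w_t=0$ a.e.
\end{proof}

\subsection{The upper bound}

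\begin{proposition}\label{prop:relax}
Under any of {\rm(S)}, {\rm(C)}, {\rm(N)}, {\rm(R)}, let $\bE(\mu,\nu)<\infty$. Then:
\begin{enumerate}
\item there are admissible processes $S^n$ such that $\law(S^n_0)\to\mu_0$ with $\chi$-moments, $(\mu^{S^n},\nu^{S^n})\to(\mu,\nu)$, and $\limsup_nJ(S^n)\le\bE(\mu,\nu)$;
\item $E(\mu_0)\le\bE(\mu,\nu)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Case (S).} Here $\nu\ll\mu$, and the superposition principle gives a single process with both properties.

\textbf{Cases (C) and (N).} By \eqref{eq:BV} and (H2), the field $f(t,x)=F(x,\mu_t)$ satisfies the hypotheses of Lemma \ref{lem:mollify}. Apply that lemma with $\ell$ as in \eqref{eq:ell}, and then Lemma \ref{lem:close}. Since $\psi$ is Lipschitz, (c) and \eqref{eq:close2} give
\begin{equation}\label{eq:Jbound}
\limsup_{\eps\to0}J(\tilde X^\eps)\le\cE(\mu,\nu).
\end{equation}
For (1), choose $\tilde X^\eps_0=X^\eps_0$. Then $\|\tilde X^\eps-X^\eps\|_\infty\le\sigma_\eps$ almost surely. If a test field $g$ has modulus of continuity $\varpi$, we get
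\[
\Big|\int g\cdot\mathrm d\nu^{\tilde X^\eps}-\EE\int_0^Tg(t,X^\eps_t)\cdot v^\eps_t\dd t\Big|
\le\|g\|_\infty\,\EE\int_0^T|u^{\tilde X^\eps}-v^\eps|\dd t+\varpi(\sigma_\eps)\,\EE\int_0^T|v^\eps|\dd t\to0 .
\]
By (c), $\nu^{\tilde X^\eps}\wsto\nu$. The other convergences follow from (a).

For (2), enlarge the probability space and choose $\tilde X^\eps_0$ with law $\mu_0$, optimally coupled with $X^\eps_0$ for $W_1$. Then use \eqref{eq:Jbound} and \eqref{eq:Lagr}.

\textbf{Case (R).} Let $(\mu,\nu,\eta,\omega)$ solve \eqref{eq:two}. Apply Lemma \ref{lem:mollify} with $\ell=1+|x|$ to each of the two equations, using $\psi^\infty$ in place of $\psi$ for the second. Its hypotheses hold by \eqref{eq:BV} for both curves and by the properties listed after \eqref{eq:R}. Take the resulting processes $X^\eps$ and $\Xi^\eps$ independent. The pair $(X^\eps,\Xi^\eps)$ satisfies (a) and (b) for the doubled problem and the curve $\mu_t\otimes\eta_t$. Lemma \ref{lem:close} gives admissible pairs with
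\[
\limsup_{\eps\to0}J_2(\tilde X^\eps,\tilde\Xi^\eps)\le\cE_2(\mu,\nu,\eta,\omega).
\]

For (1), keep the initial values $(X^\eps_0,\Xi^\eps_0)$. As above, the flux of the first component converges to $\nu$. For each $\eps$, apply Lemma \ref{lem:infinity} to $(\tilde X^\eps,\tilde\Xi^\eps)$. For every $\delta$, the initial law of the resulting process is within $W_1$-distance $\EE|\Xi^\eps_0|$ of $\law(X^\eps_0)$, and $\EE|\Xi^\eps_0|\to0$. Since $\chi$ has linear growth, this gives convergence with $\chi$-moments. A diagonal choice of $\delta$, $\eps$ and $(\eta,\omega)$ proves (1).

For (2), choose the initial values $(\tilde X^\eps_0,0)$, with $\tilde X^\eps_0$ of law $\mu_0$ and optimally coupled with $X^\eps_0$. The processes of Lemma \ref{lem:infinity} then have initial law exactly $\mu_0$. So \eqref{eq:Lagr} gives $E(\mu_0)\le\cE_2(\mu,\nu,\eta,\omega)$, and we take the infimum over $(\eta,\omega)$.
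\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gamma}(2)]
Let $S^n$ be as in Proposition \ref{prop:relax}(1). By the law of large numbers, for each $n$ there are initial data whose empirical measures converge to $\law(S^n_0)$ with $\chi$-moments. Apply Proposition \ref{prop:sample}, and let $n=n(N)$ tend to infinity slowly enough. This gives strategies with the required convergences and $\limsup_N\cE^N\le\bE(\mu,\nu)$. The opposite inequality is part (1).

Under (S) there is a single process, with initial law $\mu_0$, so Proposition \ref{prop:sample} applies to any prescribed data. Under (R), applying \eqref{eq:liminf2} to the sequence just constructed gives a minimizer in \eqref{eq:Ebar}.
\end{proof}

\subsection{Convergence of minima}

\begin{proof}[Proof of Theorem \ref{thm:min}]
Proposition \ref{prop:sample} and \eqref{eq:Lagr} give
\begin{equation}\label{eq:upper}
\limsup_NE^N(\xx^N_0)\le E(\mu_0)<\infty .
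\end{equation}
So almost minimizers have bounded costs, and they are relatively compact by Theorem \ref{thm:comp}. Let $(\mu,\nu)$ be their limit along a subsequence $N_k$. By Proposition \ref{prop:relax}(2), Theorem \ref{thm:gamma}(1) and \eqref{eq:upper},
\[
E(\mu_0)\le\inf\bE\le\bE(\mu,\nu)\le\liminf_kE^{N_k}(\xx^{N_k}_0)\le\limsup_kE^{N_k}(\xx^{N_k}_0)\le E(\mu_0).
\]
All these quantities are therefore equal. Every subsequence contains such a sequence $N_k$, so the whole sequence of values converges.
\end{proof}

Theorem \ref{thm:intro} follows from Theorems \ref{thm:gamma} and \ref{thm:min}, because weak convergence in a fixed compact set implies convergence with $\chi$-moments.

\begin{proof}[Proof of Proposition \ref{prop:values}]
By Theorem \ref{thm:min} we may assume that $\psi$ has linear growth. The bound \eqref{eq:upper} used only (H1)--(H3). For the opposite bound, fix a strategy $(\xx,\uu)$ starting from $\xx^N_0$. Take $X_0$ with law $\mu_0$ and a uniform index $\iota$ such that $\EE|X_0-x_\iota(0)|=W_1(\mu_0,\mu^N_0)$. Let $X$ move at constant speed from $X_0$ to $x_\iota(0)$ on $[0,\tau]$, and set $X_t=x_\iota(t-\tau)$ afterwards. This process is admissible because $U=\R^d$. Since $F^N$ and $L^N$ are restrictions of $F$ and $L$, (H1)--(H3) give
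\[
J(X)\le\cE^N(\xx,\uu)+\operatorname{Lip}(\psi)\,W_1(\mu_0,\mu^N_0)+C\tau .
\]
Letting $\tau\to0$ and taking the infimum over strategies, we obtain
\[
E(\mu_0)\le E^N(\xx^N_0)+\operatorname{Lip}(\psi)\,W_1(\mu_0,\mu^N_0).\qedhere
\]
\end{proof}

\end{document}
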